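# A Short Proof of the Consistency of Neural Polar Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural successive cancellation (NSC) decoder of Aharoni, Huleihel, Pfister and Permuter runs the polar decoding recursion with four shallow neural networks (NNs). Their main theorem states that, on an indecomposable finite state channel (FSC), the minimized empirical log-loss of this decoder estimates the conditional entropies of the effective bit channels to any accuracy. This work gives a short proof that uses neither the trellis decoder nor the universal approximation theorem. Once the outputs are quantized, the decoder can meet only finitely many situations. Numbering them turns its operations into finite tables, which NNs reproduce exactly. The proof works in every embedding dimension, and for every channel whose input-output blocks obey the law of large numbers.

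**Index Terms.** Channels with memory, consistency, neural polar decoder, polar codes.

## I. Introduction

Polar codes [2] are decoded one bit at a time. The successive cancellation (SC) decoder computes the posterior of $U_i$ given the earlier bits $U^{i-1}$ and the channel outputs $Y^N$, and the code is designed by ranking the entropies $\mathsf H(U_i|U^{i-1},Y^N)$. For an FSC with a known model, these posteriors are computed by the successive cancellation trellis (SCT) decoder [3].

Aharoni, Huleihel, Pfister and Permuter [1] treat the case where no model is known. They keep the SC recursion and learn its four operations from samples. Their main result [1, Theorem 4] is that the resulting entropy estimates are consistent.

Their proof, however, goes through the channel model. It takes the SCT recursions from [3], moves them to $\mathbb R^d$ by a bijection, and then invokes the universal approximation theorem and a uniform ergodic theorem. Completing this route takes further work. The bijection comes from a cardinality argument and need not be continuous, whereas the approximation theorem concerns continuous functions. The errors of the shared networks must also be followed through all levels of the recursion.

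### A. Contribution

We prove the theorem without imitating any analytic decoder. The only property of the polar transform that we use is that $(u_1\oplus u_2,u_2)$ determines $(u_1,u_2)$. Because of it, the check-node and the bit-node can pass on a label that identifies everything they have seen, and the soft decision can look up the posterior of that label. For quantized outputs this is exact, so no error propagates through the recursion.

This gives one good decoder, and hence an upper bound on the minimized loss. The lower bound follows from Gibbs' inequality and a finite cover of the parameter set.

The channel enters only through the law of large numbers for its blocks. The proof in [1] takes the required ergodicity as given. For completeness, we derive this law from indecomposability in a separate proposition.

### B. Related work

Statement numbers and comparisons refer to the arXiv text of [1]; we have not examined the proof in its journal version [4]. The theorem is quoted in [5], where the decoder is used to optimize input distributions. The reliability bounds in [6] concern a different architecture, with a separate predictor for each information bit.

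The ingredients of our proof are known in other settings. Encoding a finite structure injectively and then applying a readout network is the method behind Hammer's approximation results for networks on trees [7], and behind similar results for graphs [8]. Interpolating finitely many points by projecting them onto a line is standard, see [9]. The covering argument is Wald's [10]. Ergodic theorems for FSCs are classical [11], [12], and we claim no novelty for Proposition 1. The division into structure, approximation and estimation follows [1]. What is new here, as far as we know, is that the SC recursion admits such an encoding and that this makes the trellis unnecessary.

### C. Organization

Section II fixes the channel model and the decoder. Section III states the theorem, Section IV contains the proofs, and Section V discusses what remains open.

## II. Notations and Preliminaries

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. The input alphabet is $\mathcal X=\{0,1\}$. The output alphabet $\mathcal Y$ is any Borel subset of a Euclidean space, so it may be finite, continuous or unbounded.

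The block length $N=2^n$ is fixed. The input and output processes $\mathbb X,\mathbb Y$ are cut into consecutive blocks $Z_1,Z_2,\dots\in\mathcal X^N\times\mathcal Y^N$, and the sample is $\mathcal D_{M,N}=(Z_1,\dots,Z_M)$. For a block $z=(x^N,y^N)$ we write $u^N=x^NG_N$, where $G_N$ is Arıkan's transform.

We use three textbook limit theorems [13].

- *Birkhoff's theorem.* If $(V_j)$ is stationary and ergodic and $f$ is bounded and measurable, then $\frac1M\sum_{j\le M}f(V_j)\to\mathbb Ef(V_1)$ a.s.
- *Lévy's theorem.* If the $\sigma$-algebras $\mathcal F_r$ increase and together generate $\mathcal F_\infty$, then $\mathbb P(A|\mathcal F_r)\to\mathbb P(A|\mathcal F_\infty)$ a.s. for every event $A$.
- *The martingale strong law* (only for Proposition 1). The averages of a uniformly bounded martingale difference sequence tend to $0$ a.s.

### A. Finite State Channels

An FSC has a finite state set $\mathcal S$ and a kernel $P_{S',Y|X,S}$, and is used without feedback. That is, given the whole input sequence and all earlier states and outputs, $(S_t,Y_t)$ has law $P_{S',Y|X,S}(\cdot|X_t,S_{t-1})$. The channel is *indecomposable* if

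$$
\delta_t:=\max_{s_0,s_0',x^t}\ \sum_{s\in\mathcal S}\big|P_{S_t|X^t,S_0}(s|x^t,s_0)-P_{S_t|X^t,S_0}(s|x^t,s_0')\big|\longrightarrow0\qquad(t\to\infty).
$$

**Proposition 1 (Block Averages).** *Let an indecomposable FSC, with any initial state, be driven by an input whose sequence of $N$-blocks is stationary and ergodic, for example an i.i.d. input. Then there is a law $P$ on $\mathcal X^N\times\mathcal Y^N$ such that, for every bounded measurable $f$,*

$$
\frac1M\sum_{j=1}^Mf(Z_j)\longrightarrow\mathbb E_Pf\qquad\text{a.s.}\tag{1}
$$

If $(Z_j)$ is itself stationary and ergodic, as in the proof of [1], then (1) is Birkhoff's theorem and $P$ is the law of each block. In all cases, $Z=(X^N,Y^N)$ denotes a block with law $P$, and

$$
\mathsf H_i:=\mathsf H(U_i|U^{i-1},Y^N).
$$

### B. Neural Networks and Interpolation

As in [1, Definition 1], an NN of width $k$ is a map $v\mapsto\sum_{j=1}^k\beta_j\sigma_{\mathsf R}(W_jv+b_j)$. Here the $\beta_j$ are scalars, the $W_j$ are matrices, the $b_j$ are vectors, and $\sigma_{\mathsf R}(t)=\max(t,0)$ acts on each coordinate. Constants are NNs, and so is the ramp

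$$
\rho(t)=\sigma_{\mathsf R}(t)-\sigma_{\mathsf R}(t-1),
$$

which clips $t$ to $[0,1]$.

Every real function $f$ on a finite subset of a Euclidean space extends to an NN with values in $[\min f,\max f]$. Indeed, choose a vector $w$ that is not orthogonal to the difference of any two of the points. Order the points so that $w\cdot v_1<\dots<w\cdot v_J$, and take the piecewise linear interpolant

$$
v\mapsto f(v_1)+\sum_{j=1}^{J-1}\big(f(v_{j+1})-f(v_j)\big)\,\rho\!\left(\frac{w\cdot(v-v_j)}{w\cdot(v_{j+1}-v_j)}\right).\tag{2}
$$

### C. The Neural Successive Cancellation Decoder

A *context* of length $L\in\{1,2,4,\dots,N\}$ over $\mathcal Y$ is a pair $c=(y^L,u^{i-1})$, where $i\in[L]$, $y^L\in\mathcal Y^L$ and $u^{i-1}\in\mathcal X^{i-1}$. Note that $c$ determines $L$ and $i$. For $L\ge2$, put $b=\lfloor(i-1)/2\rfloor$. The *halves* of $c$ are the contexts

$$
c'=\big(y_1^{L/2},\,(u_1\oplus u_2,\dots,u_{2b-1}\oplus u_{2b})\big),\qquad c''=\big(y_{L/2+1}^{L},\,(u_2,u_4,\dots,u_{2b})\big).
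$$

An NSC decoder of embedding dimension $d$ and width $k$ consists of four NNs of that width: the channel embedding $E:\mathcal Y\to\mathbb R^d$, the check-node $F:\mathbb R^{2d}\to\mathbb R^d$, the bit-node $G:\mathbb R^{2d+1}\to\mathbb R^d$, and a readout $h:\mathbb R^d\to\mathbb R$. It runs the SC recursion

$$
e(c)=\begin{cases}E(y_1),&L=1,\\ F\big(e(c'),e(c'')\big),&L\ge2,\ i\text{ odd},\\ G\big(e(c'),e(c''),u_{i-1}\big),&L\ge2,\ i\text{ even}.\end{cases}\tag{3}
$$

The soft decision is $H=\lambda\circ h$, where $\lambda$ is either $\rho$ or the logistic function. The first choice leaves the $[0,1]$-valued networks of [1] unchanged, and the second is used in [5]. The proof covers both.

Let $\phi$ be the parameters of $E$, let $\theta$ be those of $F,G,h$, and put $\vartheta=(\phi,\theta)$. The decoder's output and its loss on bit $i$ are

$$
P^\vartheta(1|u^{i-1},y^N)=H\big(e(y^N,u^{i-1})\big),\qquad \ell_i(\vartheta,z)=-\log P^\vartheta(u_i|u^{i-1},y^N),
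$$

where $P^\vartheta(0|\cdot)=1-P^\vartheta(1|\cdot)$. The loss is a continuous function of $(\vartheta,z)$ with values in $[0,\infty]$. For compact parameter sets $\Phi,\Theta$, the estimator of [1, Definition 3] is

$$
\mathsf H^M_{\Phi,\Theta}(U_i|U^{i-1},Y^N)=\min_{\vartheta\in\Phi\times\Theta}\mathsf L_i^M(\vartheta),\qquad \mathsf L_i^M(\vartheta)=\frac1M\sum_{j=1}^M\ell_i(\vartheta,Z_j).
$$

## III. Consistency

**Theorem 1 (Consistency of the NSC Decoder).** *Let $\mathbb X,\mathbb Y$ come from an indecomposable FSC as in Proposition 1, or be any other processes that satisfy (1). For every $\varepsilon>0$ and $d\ge1$ there are a width $k$ and parameters $(\phi^*,\theta^*)$ with the following property. For any compact parameter sets $\Phi\ni\phi^*$ and $\Theta\ni\theta^*$, almost surely there is an $m$ such that*

$$
\Big|\mathsf H^M_{\Phi,\Theta}(U_i|U^{i-1},Y^N)-\mathsf H(U_i|U^{i-1},Y^N)\Big|<\varepsilon\qquad\text{for all }M>m\text{ and }i\in[N].
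$$

This contains [1, Theorem 4], which asserts that some compact $\Phi,\Theta$ work. Here all sufficiently large closed balls work, the dimension $d$ is arbitrary, and one set of four networks serves all bits and all levels.

The proof, given in Section IV, first shows that the decoder can reproduce any table of predictions for quantized outputs. It then takes that table to be the posterior. Last, it shows that on a long sample no decoder in a compact set does noticeably better than the entropy.

**Remark 1.** As in any almost sure limit, including the one invoked in [1], the threshold $m$ depends on the sample path. This is unavoidable. Take a binary symmetric channel with crossover probability in $(0,\frac12)$ and uniform i.i.d. inputs, and let $M$ be a multiple of $4^N$. With positive probability all pairs $(x^N,y^N)$ occur equally often in the sample. Every decoder then has $\mathsf L_i^M\ge1$ for all $i$, although $\mathsf H_i<1$ for some $i$.

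## IV. Proofs

### A. Proof of Theorem 1

The first lemma is deterministic and does not involve the channel.

**Lemma 1 (Structure).** *Let $Q$ map $\mathcal Y$ into a finite set $\mathcal A\subset\mathbb R$, and let $\pi$ assign a number in $(0,1)$ to each context of length $N$ over $\mathcal A$. For $d=1$ there are NNs $F,G,h$ such that the recursion (3), run with $Q$ in place of $E$, gives*

$$
H\big(e(y^N,u^{i-1})\big)=\pi\big((Q(y_1),\dots,Q(y_N)),u^{i-1}\big)
$$

*for all $i$, $y^N$ and $u^{i-1}$. Moreover, $\min\pi\le H\le\max\pi$ on all of $\mathbb R$.*

The second lemma supplies a decoder whose expected loss is nearly optimal.

**Lemma 2 (Approximation).** *For every $\varepsilon>0$ and $d\ge1$ there are a width $k$ and parameters $\vartheta^*$ such that, for all $i\in[N]$, the function $\ell_i(\vartheta^*,\cdot)$ is bounded and $\mathbb E\,\ell_i(\vartheta^*,Z)<\mathsf H_i+\varepsilon$.*

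The third lemma rules out overfitting.

**Lemma 3 (Estimation).** *Assume (1). Let $\mathcal K$ be a compact set of parameters, $i\in[N]$ and $\varepsilon>0$. Almost surely, $\min_{\vartheta\in\mathcal K}\mathsf L_i^M(\vartheta)>\mathsf H_i-\varepsilon$ for all large $M$.*

To deduce the theorem, take $\vartheta^*=(\phi^*,\theta^*)$ from Lemma 2. Apply (1) to $\ell_i(\vartheta^*,\cdot)$, and Lemma 3 to $\mathcal K=\Phi\times\Theta$. Almost surely, for all large $M$ and each of the finitely many $i$,

$$
\mathsf H_i-\varepsilon<\min_{\vartheta\in\Phi\times\Theta}\mathsf L_i^M(\vartheta)\le\mathsf L_i^M(\vartheta^*)<\mathsf H_i+\varepsilon.\qquad\blacksquare
$$

#### 1) Proof of Lemma 1

There are finitely many contexts over $\mathcal A$. Give them distinct real labels $\langle c\rangle$, with the label $a$ for the context of length one whose output is $a$. Prescribe

$$
\begin{aligned}
F\big(\langle c'\rangle,\langle c''\rangle\big)&=\langle c\rangle&&\text{if }L\ge2\text{ and }i\text{ is odd},\\
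G\big(\langle c'\rangle,\langle c''\rangle,u_{i-1}\big)&=\langle c\rangle&&\text{if }L\ge2\text{ and }i\text{ is even},\\
h\big(\langle c\rangle\big)&=\lambda^{-1}\big(\pi(c)\big)&&\text{if }L=N.
\end{aligned}\tag{4}
$$

No argument receives two different values. Indeed, the halves $c',c''$ determine the outputs in $c$ by concatenation. They also determine $u_1,\dots,u_{2b}$, because $u_{2j-1}=(u_{2j-1}\oplus u_{2j})\oplus u_{2j}$. If $i$ is odd, this is all of $c$. If $i$ is even, only $u_{i-1}$ is missing, and it is the third argument of $G$.

Thus (4) defines three functions on finite sets, and (2) extends them to NNs. Comparing (3) with (4), induction on $L$ shows that the embedding of each context over $\mathcal Y$ is the label of its quantized version. The last line of (4) then gives the stated output. The bounds on $H$ hold because the interpolant (2) stays between its extreme prescribed values and $\lambda$ is nondecreasing. $\blacksquare$

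#### 2) Proof of Lemma 2

It suffices to treat $d=1$ with networks of unequal widths, since extra coordinates and extra neurons can be given zero weights.

*The quantizer.* Let $\alpha_1,\alpha_2,\dots$ list the functions on $\mathcal Y$ of the form "a coordinate of $y$ minus a rational number". Put

$$
Q_r(y)=\sum_{l=1}^r2^l\,\mathbb I\{\alpha_l(y)>0\},\qquad C_{i,r}=\big((Q_r(Y_1),\dots,Q_r(Y_N)),U^{i-1}\big).
$$

The value of $Q_r$ determines its $r$ indicators. Hence the $\sigma$-algebras $\sigma(C_{i,r})$ increase with $r$ and generate $\sigma(Y^N,U^{i-1})$. By Lévy's theorem, $P(U_i=1|C_{i,r})\to P(U_i=1|U^{i-1},Y^N)$ a.s. The binary entropy function is bounded and continuous, so $\mathsf H(U_i|C_{i,r})\to\mathsf H_i$. Fix $r$ such that $\mathsf H(U_i|C_{i,r})<\mathsf H_i+\varepsilon/2$ for all $i$.

*The table.* Let $\eta=1-2^{-\varepsilon/2}$. For a quantized context $c$ of length $N$ and index $i$, set

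$$
\pi(c)=(1-\eta)\,P(U_i=1|C_{i,r}=c)+\eta/2,
$$

reading the conditional probability as $\frac12$ when $c$ has probability zero. This prediction gives each value of $U_i$ at least $2^{-\varepsilon/2}$ times its conditional probability. Take $F,G,h$ from Lemma 1 for $Q_r$ and $\pi$. With $Q_r$ as the embedding, the expected loss on bit $i$ is at most

$$
\mathsf H(U_i|C_{i,r})+\varepsilon/2<\mathsf H_i+\varepsilon.
$$

*The embedding.* Replace $Q_r$ by the NN

$$
E_\tau(y)=\sum_{l=1}^r2^l\rho\big(\tau\alpha_l(y)\big).
$$

For each $y$ we have $E_\tau(y)=Q_r(y)$ once $\tau$ is large, so the loss on each block is eventually unchanged. Since $\eta/2\le H\le1-\eta/2$ everywhere, all losses lie in $[0,\log(2/\eta)]$. By bounded convergence, for large $\tau$ the expected loss is still below $\mathsf H_i+\varepsilon$ for every $i$. $\blacksquare$

#### 3) Proof of Lemma 3

Every decoder predicts $U_i$ from $(U^{i-1},Y^N)$ alone. Cross entropy is at least entropy (Gibbs' inequality), so $\mathbb E\,\ell_i(\vartheta,Z)\ge\mathsf H_i$ for every $\vartheta$. For $r\in\mathbb N$ define

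$$
f_{\vartheta,r}(z)=\min\Big\{r,\ \inf_{\|\vartheta'-\vartheta\|<1/r}\ell_i(\vartheta',z)\Big\}.
$$

This function is bounded. As an infimum of continuous functions it is upper semicontinuous, hence measurable. By continuity in the parameters, it increases to $\ell_i(\vartheta,z)$ as $r\to\infty$. Monotone convergence therefore gives an $r(\vartheta)$ with $\mathbb Ef_{\vartheta,r(\vartheta)}(Z)>\mathsf H_i-\varepsilon$.

Finitely many of the open balls with center $\vartheta$ and radius $1/r(\vartheta)$ cover $\mathcal K$. If $f_1,\dots,f_J$ are the corresponding functions, then

$$
\min_{\vartheta\in\mathcal K}\mathsf L_i^M(\vartheta)\ \ge\ \min_{l\in[J]}\ \frac1M\sum_{j=1}^Mf_l(Z_j).
$$

By (1), the right side converges a.s. to $\min_l\mathbb Ef_l(Z)>\mathsf H_i-\varepsilon$. $\blacksquare$

### B. Proof of Proposition 1

Fix a state $s^\circ$, an integer $\kappa\ge1$ and a measurable $f$ with $|f|\le1$. For an input word $v$ of $\kappa+1$ blocks, let $g(s,v)$ be the expected value of $f$ on the last block when the channel starts in $s$ and is fed $v$. The last block depends on $s$ only through the state at time $\kappa N$, so

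$$
|g(s,v)-g(s^\circ,v)|\le\delta_{\kappa N}.\tag{5}
$$

For $j>\kappa$, let $V_j$ consist of the input blocks $j-\kappa,\dots,j$. Let $\mathcal F_j$ be generated by the whole input sequence and by the states and outputs up to time $jN$. The variable

$$
D_j=f(Z_j)-g\big(S_{(j-\kappa-1)N},V_j\big)
$$

is $\mathcal F_j$-measurable, and $\mathbb E[D_j|\mathcal F_{j-\kappa-1}]=0$. Along each residue class modulo $\kappa+1$, the $D_j$ are therefore bounded martingale differences. Hence their averages tend to $0$ a.s.

By Birkhoff's theorem for the input, the averages of $g(s^\circ,V_j)$ tend a.s. to $\mathbb E_{P_\kappa}f$, where $P_\kappa$ is the law of block $\kappa+1$ when the channel starts in $s^\circ$. Together with (5), this gives

$$
\limsup_{M\to\infty}\Big|\frac1M\sum_{j=1}^Mf(Z_j)-\mathbb E_{P_\kappa}f\Big|\le\delta_{\kappa N}\qquad\text{a.s.}\tag{6}
$$

Using (6) for two values $\kappa,\kappa'$ shows that $|\mathbb E_{P_\kappa}f-\mathbb E_{P_{\kappa'}}f|\le\delta_{\kappa N}+\delta_{\kappa'N}$ for every such $f$. So the laws $P_\kappa$ are Cauchy in total variation and converge to a law $P$. Letting $\kappa\to\infty$ in (6) gives (1). $\blacksquare$

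## V. Conclusions and Future Work

The consistency of the NSC decoder rests on two facts: the SC recursion can carry a label of its whole context, and block averages converge. No finite-state description is needed. For example, with i.i.d. inputs Theorem 1 also covers the moving-average Gaussian noise channel in the experiments of [1], whose blocks are stationary and ergodic.

Like [1, Theorem 4], the result concerns a fixed block length and the exact empirical minimum, and it does not promise small networks. The tables in Lemma 1 have size exponential in $N$, so they do not explain why narrow networks succeed in practice. Finding the width needed for a given accuracy is a natural next problem, and there the trellis structure is likely to matter.
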